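# A SHORT PROOF OF GLOBAL CONVERGENCE FOR SOLODOV'S SEPARATION-PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Solodov's convergence theorem for a class of separation-projection methods for variational inequalities. The feasible set is a closed convex subset of $\mathbb R^n$, and the problem mapping is continuous. If the mapping is pseudomonotone with respect to one solution, then every infinite sequence generated by these methods is bounded and accumulates only at solutions. If it is pseudomonotone with respect to every solution as well, the sequence converges. The proof runs the linesearch at a limit point and observes that the stepsize found there is acceptable at nearby iterations. It needs no estimate of the residual in terms of the search direction, no case analysis on the stepsizes, and no rejected trial points.

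## 1 INTRODUCTION

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality problem VIP$(F,C)$ asks for a point $x$ with

$$x\in C,\qquad \langle F(x),w-x\rangle\ge0\quad\text{for all } w\in C .$$

We write $S$ for its solution set and assume that $S\neq\emptyset$. The mapping $F$ is called pseudomonotone with respect to $\bar x\in S$ if

$$\langle F(y),y-\bar x\rangle\ge 0\quad\text{for all } y\in C. \tag{1.1}$$

This is also known as the Minty condition. It holds for every $\bar x\in S$ when $F$ is monotone or pseudomonotone.

Under (1.1), each $y\in C$ with $F(y)\ne0$ determines a halfspace containing $\bar x$. From a point outside this halfspace, a suitable step towards it reduces the distance to $\bar x$. The precise estimate is standard (see [7, Lemma 14.1]), and we include its proof.

**Lemma 1** *Let $\bar x$ satisfy (1.1), let $y\in C$ with $F(y)\neq0$, and put $u=F(y)/\|F(y)\|$. If $h:=\langle u,x-y\rangle\ge0$ and $\beta\ge0$, then*

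$$\|x-\beta hu-\bar x\|^2\le\|x-\bar x\|^2-\beta(2-\beta)h^2 .$$

**Proof** The left-hand side equals $\|x-\bar x\|^2-2\beta h\langle u,x-\bar x\rangle+\beta^2h^2$, and $\langle u,x-\bar x\rangle=h+\langle u,y-\bar x\rangle\ge h$ by (1.1). □

This geometry underlies the projection methods of Iusem and Svaiter [3] and of Solodov and Svaiter [8], as well as Konnov's combined relaxation methods [5]. Solodov [7] built on it a general scheme in which $y$ is found by solving an auxiliary problem inexactly and then backtracking. His convergence theorem [7, Theorem 1] is the subject of this paper.

The difficulty in such theorems is that the stepsizes have no a priori lower bound, since $F$ is only continuous. The usual proof first shows that the stepsize times the length of the search direction tends to zero. It then considers separately which factor vanishes, and treats vanishing stepsizes through the last trial point that the linesearch rejected. A compact version, for a related method with exact projection subproblems, is given by Burachik and Díaz Millán [1, Theorem 4.10]. The proof in [7] excludes vanishing directions by an estimate of the projection residual, and then turns to the rejected trial points.

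We instead pass to the limit in the subproblem and perform the linesearch there. If the limit of the iterates is not a solution, then some fixed stepsize passes the limiting test strictly. The same stepsize therefore passes at all nearby iterations. These iterations make a fixed amount of progress, which can happen only finitely often.

The ingredients have precedents. Stability of an acceptable Armijo step near a nonstationary point is a classical device in smooth minimization, which we take from Polak [6]. Johnstone and Eckstein [4] use a related lower bound on backtracking stepsizes for continuous operators in projective splitting. A passage to the limit in the exact projection subproblem appears in [1]. Our contribution is the short proof of Solodov's full theorem that results from combining these ideas.

Section 2 states the algorithm and proves the theorem. Section 3 considers the four methods discussed in [7].

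## 2 THE GENERAL ALGORITHM AND ITS CONVERGENCE

Let $P_C$ denote the orthogonal projection onto $C$. The residual

$$r(x):=\|x-P_C[x-F(x)]\|$$

is continuous and vanishes exactly on $S$. The following is Algorithm 14.2 of [7], with the abbreviations $q_k$, $u^k$ and $h_k$ added.

**Algorithm 2** Fix $t>0$, $0\le\rho_u<1$, $0<\sigma_l\le\sigma_u<1$, $0<\beta_l\le\beta_u<2$, $0<\gamma<1$, $0<\mu_l\le\mu_u$, and $x^0\in\mathbb R^n$. For $k=0,1,\dots$, stop if $r(x^k)=0$, and otherwise perform three steps.

*Subproblem.* Select a mapping $A_k:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, a tolerance $\rho_k\in[0,\rho_u]$, and $\mu_k$ with

$$\min\{\mu_l,\,r(x^k)^t\}\le\mu_k\le\mu_u . \tag{2.1}$$

Compute $z^k\in C$ and $e^k\in\mathbb R^n$ such that $\|e^k\|\le\rho_k\mu_k\|z^k-x^k\|$ and

$$\langle F(x^k)+A_k(x^k,z^k)+e^k,\;w-z^k\rangle\ge0\quad\text{for all } w\in C. \tag{2.2}$$

Put $q_k=\mu_k(1-\rho_k)\|z^k-x^k\|^2$.

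*Linesearch.* Select $\sigma_k\in[\sigma_l,\sigma_u]$. Let $\alpha_k=\gamma^m$ for the least integer $m\ge0$ with

$$\langle F(x^k+\gamma^m(z^k-x^k)),\;x^k-z^k\rangle\ge\sigma_kq_k , \tag{2.3}$$

and put $y^k=x^k+\alpha_k(z^k-x^k)$.

*Projection.* Select $\beta_k\in[\beta_l,\beta_u]$, and put

$$u^k=\frac{F(y^k)}{\|F(y^k)\|},\qquad h_k=\langle u^k,x^k-y^k\rangle,\qquad x^{k+1}=P_{C_k}[x^k-\beta_kh_ku^k],$$

where $C_k$ is either $C$ or $\{w\in C\mid\langle u^k,w-y^k\rangle\le0\}$.

In [7], the mappings $A_k$ are subject to three requirements.

1. $A_k(x^k,\cdot)$ is strongly monotone with modulus $\mu_k$.
2. $A_k(x^k,x^k)=0$.
3. $\|A_k(x,z)\|\le M_k\|x-z\|$ for some constant $M_k$ and all $x,z$. For $x,z$ in any given bounded set, the constant can be taken independent of $k$.

Only two immediate consequences are needed for convergence. The first comes from requirements 1 and 2, and the second from requirement 3.

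**(A)** $\langle A_k(x^k,z^k),z^k-x^k\rangle\ge\mu_k\|z^k-x^k\|^2$ for all $k$.

**(B)** $A_k(x^k,z^k)\to0$ along any subsequence on which $x^k$ and $z^k$ converge to the same point.

That (A) can replace strong monotonicity was already remarked in [7].

**Theorem 3** *Let $F$ be continuous, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 2, where the $A_k$ satisfy requirements 1–3, or merely (A) and (B).*

*If (1.1) holds for some $\bar x\in S$, then $\{x^k\}$ is bounded and all its accumulation points belong to $S$.*

*If (1.1) holds for every $\bar x\in S$, then $\{x^k\}$ converges to a point of $S$.*

**Proof** Discarding $x^0$, we may assume that all $x^k$, and hence all $y^k$, lie in $C$. Taking $w=x^k$ in (2.2) and using (A) and the bound on $e^k$, we get

$$\langle F(x^k),x^k-z^k\rangle\ge\langle A_k(x^k,z^k)+e^k,z^k-x^k\rangle\ge q_k , \tag{2.4}$$

while (2.3) gives

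$$\|F(y^k)\|\,h_k=\alpha_k\langle F(y^k),x^k-z^k\rangle\ge\alpha_k\sigma_lq_k\ge0 . \tag{2.5}$$

By (1.1) we have $\bar x\in C_k$, so projecting onto $C_k$ does not increase the distance to $\bar x$. Lemma 1 therefore yields

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\beta_l(2-\beta_u)h_k^2 . \tag{2.6}$$

Thus $\{x^k\}$ is bounded and $h_k\to0$.

Suppose that $x^k\to\tilde x\in C\setminus S$ along a subsequence, to which we now restrict $k$. Since $r(\tilde x)>0$, (2.1) keeps $\mu_k(1-\rho_k)$ bounded away from zero. By (2.4), $\mu_k(1-\rho_k)\|z^k-x^k\|\le\|F(x^k)\|$, so $z^k$, $y^k$ and $q_k$ are bounded. Refine the subsequence so that $z^k\to\tilde z$ and $q_k\to q$.

If $\tilde z=\tilde x$, then $e^k\to0$ and, by (B), $A_k(x^k,z^k)\to0$, so the limit of (2.2) says that $\tilde x\in S$. Hence $\tilde z\ne\tilde x$, and so $q>0$. Now (2.4) gives $\langle F(\tilde x),\tilde x-\tilde z\rangle\ge q>\sigma_uq$. By continuity of $F$, we can fix an integer $m\geq 0$ with

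$$\langle F(\tilde x+\gamma^m(\tilde z-\tilde x)),\;\tilde x-\tilde z\rangle>\sigma_uq .$$

Because this inequality is strict, (2.3) holds with the same $m$ for all large $k$. For those $k$ we have $\alpha_k\ge\gamma^m$, and (2.5) gives

$$\|F(y^k)\|\,h_k\ge\gamma^m\sigma_lq_k .$$

The left-hand side tends to zero and the right-hand side to $\gamma^m\sigma_lq>0$. This contradiction proves the first assertion.

For the second, take an accumulation point as $\bar x$. It lies in $S$, so it satisfies (1.1). By (2.6), the full sequence $\|x^k-\bar x\|$ is nonincreasing. Since a subsequence of it tends to zero, $x^k\to\bar x$. □

Theorem 3 is the full statement of [7, Theorem 1]. The proof given there also addresses whether the steps of the algorithm can be carried out. For this separate question it tacitly uses two further hypotheses: feasibility of $x^0$ and continuity of $A_k(x^k,\cdot)$. We make them explicit.

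**Proposition 4** *Let $x^0\in C$, and let each $A_k(x^k,\cdot)$ be continuous and satisfy requirements 1 and 2. Then, whenever $r(x^k)>0$, the subproblem has an admissible pair $(z^k,e^k)$, and the iteration can be completed from any such pair.*

**Proof** By induction, $x^k\in C$. A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has a solution [2, Theorem 2.3.3]. So (2.2) can be satisfied with $e^k=0$.

For any admissible pair, $z^k\ne x^k$. Otherwise $e^k=A_k(x^k,z^k)=0$, and (2.2) would give $x^k\in S$. Thus $q_k>0$. Inequality (2.4), which used only $x^k\in C$ and (A), gives $\langle F(x^k),x^k-z^k\rangle>\sigma_kq_k$. By continuity, (2.3) holds for large $m$, and it forces $F(y^k)\neq0$. Finally, $C_k$ is closed and convex and contains $y^k$. □

Neither hypothesis can be dropped from Proposition 4, even under requirements 1–3 and (1.1). To see this, take $n=1$, $\mu_l=\mu_u=1$ and $\rho_u=0$.

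- Let $C=[0,\infty)$, $F\equiv1$, $A_0(x,z)=z-x$ and $x^0=-1$. Then $z^0=0$, and the left-hand side of (2.3) equals $-1$ for every $m$.
- Let $C=\mathbb R$, $F(x)=x-2$, $x^0=0$ and $A_0(x,z)=a(z-x)$, where $a(s)=s$ for $s<1$ and $a(s)=3s$ for $s\ge1$. Then (2.2) reads $a(z^0)=2$, which has no solution.

Theorem 3 needs neither hypothesis, since it concerns sequences that the algorithm does generate.

## 3 SOME SPECIAL CASES

The four methods of [7, Section 3] correspond to the following mappings.

| Method | $A_k(x,z)$ | Setting |
|---|---|---|
| Projection | $\mu_k(z-x)$ | $F$ continuous |
| Josephy-Newton | $(F'(x)+\mu_kI)(z-x)$ | $F$ monotone and $C^1$ |
| Minimization-based | $F(z)-F(x)+(F'(z)^\top+\mu_kI)(z-x)$ | $F$ monotone and $C^1$ |
| Splitting | $F^1(z)-F^1(x)$ | $F=F^1+F^2$, with $F^1$ continuous and strongly monotone with modulus $\mu_k\equiv\mu$ |

In each case (A) follows from monotonicity, which for a $C^1$ mapping makes the Jacobian positive semidefinite. Condition (B) follows from continuity and $\mu_k\le\mu_u$. So under (1.1), Theorem 3 applies to all four methods. For $x^0\in C$, Proposition 4 applies to the first, second and fourth. For the third, we assume, as in [7], that the subproblems are solvable.

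Condition (B) is strictly weaker than requirement 3. For the splitting mapping, that requirement would force $F^1$ to be Lipschitz continuous on bounded sets. Theorem 3 also covers, for example, $F^1(x)=x+x^{1/3}$ and $F^2(x)=-x$ on $\mathbb R$.

## 4 CONCLUDING REMARKS

We proved Solodov's theorem from one inequality for each step of the algorithm, namely (2.4), (2.5) and (2.6), together with one subsequence argument. Passing to the limit in (2.2) replaces the residual estimate (14.13) of [7] and the Lipschitz-type constants in it. Fixing a stepsize at the limit replaces the analysis of vanishing stepsizes and rejected trial points, which both [1] and [7] require. The proof covers inexact subproblems, vanishing regularization, relaxation, and both choices of $C_k$ without separate treatment.
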